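\documentclass[10pt]{article}

\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\Fk}{\mathcal{F}_k}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Proj}{Proj}

\title{Algebraic Representability from Homogeneity:\\
A Short Proof for Networks with Holomorphic Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Which modular tasks can a two-layer network with activation $z^k$ compute from
inputs encoded as roots of unity? Kam, Cadet, Bessafi and Cadet showed that the
answer is a condition on the Fourier support of the target. It admits $ma+nb$
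exactly when $m+n=k$, and it excludes $ab$, $a^2+b$, $a+b^2$ and $a^2+b^2$. We
give a shorter proof of this characterisation, in which no linear system is
solved and no Gauss sum appears. A classical averaging identity supplies the
weights, and each nonlinear task is ruled out, at every degree, by its values
at three inputs. The accompanying width-independent bound on the training loss
follows from Hoeffding's inequality by completing a square. Its constant is
explicit, and for the tasks above it is independent of the modulus. An example
shows that this independence cannot extend to all tasks.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A network that groks fits its training data long before it generalises
\citep{power2022}. Kam, Cadet, Bessafi and Cadet \citep{kam2026} found a model
in which even the first of these events may never occur. Their network has one
hidden layer, the activation $z^k$ and no biases, and it receives a pair of
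residues modulo a prime $p$ as a pair of roots of unity. Their main result
identifies its outputs with the span of $k+1$ characters, and decides which
tasks in two standard families belong to that span. They also give a lower
bound on the training loss for the tasks that do not.

Their proof expands the network into characters, inverts a Vandermonde matrix
to reach every combination of them, and then computes the whole Fourier
transform of each nonlinear target, in three of the four cases by means of
quadratic Gauss sums. This yields much more information than the question
requires. A task is excluded as soon as it breaks one relation that all
networks obey, and there is such a relation in plain sight: scaling both inputs
by $\lambda$ scales the output by $\lambda^k$. Along the diagonal $a=b$, the
phase of the output must therefore advance at a constant rate. The phase of
each nonlinear target accelerates there, and three consecutive points reveal
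the difference.

The positive direction needs equally little. If one weight of a hidden unit
runs through the $(k+1)$-th roots of unity, a weighted average of the resulting
units isolates any chosen monomial. This identity is classical, and it is the
basis of the explicit power-sum decompositions of monomials in
\citep{ccg2012,bbt2013}. It and the three-point test make up the whole proof of
the characterisation, which occupies Sections~\ref{sec:class}
and~\ref{sec:tasks}.

The training-loss bound must hold for all networks at once. In
\citep{kam2026} this uniformity is sketched through an injectivity argument of
Schwartz--Zippel type. We avoid that step by observing that the loss is a
quadratic function of $k+1$ coefficients, determined by finitely many sample
averages. Once those averages are controlled, every network is controlled. Our
Theorems~\ref{thm:linear}--\ref{thm:loss} carry the same numbers as their
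counterparts in \citep{kam2026}, and no result of that paper is used in proving
them.

\section{Setup}
\label{sec:setup}

Fix an odd prime $p$ and a degree $k\ge1$, and write $\omega=e^{2\pi i/p}$ and
$d=k+1$. A network of width $H$, with weights $W\in\C^{2\times H}$ and
$v\in\C^H$, is the polynomial
\begin{equation}
\label{eq:arch}
  \hat y(x_1,x_2)=\sum_{j=1}^H v_j\,(W_{1j}x_1+W_{2j}x_2)^k .
\end{equation}
As in \citep{kam2026} we assume $k<p$, except in Theorem~\ref{thm:nonlinear},
where the assumption is unnecessary.

\paragraph{Tasks and encoding.}
Let $G=(\Zp)^2$. The \emph{output} of a network is the function
$g(a,b)=\hat y(\omega^a,\omega^b)$ on $G$. A \emph{task} is a map
$f:G\to\Zp$, and it is \emph{representable} if its target $T=\omega^f$ is an
output. Because \eqref{eq:arch} is homogeneous of degree $k$, every output
satisfies
\begin{equation}
\label{eq:shift}
  g(a+t,b+t)=\omega^{kt}g(a,b)\qquad(t\in\Zp).
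\end{equation}

\paragraph{Harmonic analysis on $G$.}
For nonempty $S\subseteq G$, let $\langle g,h\rangle_S$ be the mean of
$g\bar h$ over $S$, and let $\|g\|_S^2=\langle g,g\rangle_S$. We drop the
subscript when $S=G$. The characters $\chi_{m,n}(a,b)=\omega^{ma+nb}$, for
$(m,n)\in G$, are an orthonormal basis of $\C^G$, by the formula for a
geometric sum. The \emph{Fourier support} of a function is the set of labels
$(m,n)$ that occur in its expansion in this basis. Put
\[
  S_k=\{(l,k-l):0\le l\le k\},\qquad
  \phi_l=\chi_{l,k-l},\qquad
  \Fk=\operatorname{span}\{\phi_0,\dots,\phi_k\}.
\]
Thus $\Fk$ consists of the functions with Fourier support in $S_k$. Since
$k<p$, the labels in $S_k$ are distinct and $\dim\Fk=d$.

\section{The Expressible Function Class}
\label{sec:theory}

We first identify the outputs, then sort the tasks, and finally pass from the
whole group to a random training set.

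\subsection{One average reaches every function in $\Fk$}
\label{sec:class}

The following statement takes the place of Lemmas~1--3 of \citep{kam2026}.

\begin{proposition}[Fourier-support criterion]
\label{prop:class}
At any width, every output lies in $\Fk$. If $H\ge k+1$, every element of
$\Fk$ is an output, so a task $f$ is representable if and only if the Fourier
support of $\omega^f$ is contained in $S_k$.
\end{proposition}

\begin{proof}
The polynomial \eqref{eq:arch} is a combination of the monomials
$x_1^lx_2^{k-l}$, which the encoding turns into the $\phi_l$. Conversely, for
$0\le l\le k$,
\begin{equation}
\label{eq:average}
  \frac1d\sum_{z^d=1}z^{-l}\,(zx_1+x_2)^k=\binom kl x_1^lx_2^{k-l}.
\end{equation}
Indeed, the $j$-th term of the binomial expansion carries the factor
$z^{j-l}$, and since $|j-l|<d$ this averages to zero unless $j=l$. The same $d$
hidden units $(zx_1+x_2)^k$ serve for every $l$, so their outputs span $\Fk$.
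Any further units are given weight zero.
\end{proof}

\subsection{Which tasks are representable}
\label{sec:tasks}

A linear task is already a basis function, so the criterion can be read off.

\begin{theorem}[Linear-phase criterion]
\label{thm:linear}
Let $H\ge k+1$. The task $ma+nb$ is representable if and only if
$(m,n)\equiv(l,k-l)\pmod p$ for some $0\le l\le k$. For $0\le m,n<p$, this is
the integer equation $m+n=k$.
\end{theorem}

\begin{proof}
The target $\chi_{m,n}$ has Fourier support $\{(m,n)\}$, and
Proposition~\ref{prop:class} applies. If $0\le m,n<p$, the two congruences are
equalities, because $l$ and $k-l$ lie in the same range.
\end{proof}

When $m+n=k$, identity \eqref{eq:average} also gives the network: the unit
indexed by $z$ has input weights $(z,1)$ and output weight
$z^{-m}/\bigl(d\binom km\bigr)$. For the nonlinear tasks we need only
\eqref{eq:shift}.

\begin{theorem}[Nonlinear-phase tasks]
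\label{thm:nonlinear}
The tasks $ab$, $a^2+b$, $a+b^2$ and $a^2+b^2$ are not representable at any
width or any degree $k\ge1$. In fact, no output agrees with one of these
targets at all three of $(0,0)$, $(1,1)$ and $(-1,-1)$.
\end{theorem}

\begin{proof}
By \eqref{eq:shift}, every output satisfies $g(1,1)\,g(-1,-1)=g(0,0)^2$. For
the four targets the right side is $1$, while the left side is $\omega^2$,
$\omega^2$, $\omega^2$ and $\omega^4$ respectively. None of these is $1$,
because $p$ is odd.
\end{proof}

This completes the proof of the characterisation.

\subsection{Why the training loss stays large}
\label{sec:loss}

The loss of an output $g$ on a training set $S$ is $L=\|T-g\|_S^2$. Define the
overlap $\rho$ and the spectral gap $\delta^2$ of a task by
\[
  \rho=\|\Proj_{\Fk}T\|,\qquad
  \delta^2=\|T-\Proj_{\Fk}T\|^2=1-\rho^2 .
\]
From now on $S$ is a uniformly random subset of $G$ of size $N$, where
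$2\le N\le p^2$.

We use Hoeffding's inequality for sampling without replacement
\citep{hoeffding1963}, as stated in \citep[Proposition~1.2]{bardenet2015}: for
$h:G\to[-1,1]$ and $s>0$, the mean of $h$ over $S$ exceeds its mean over $G$ by
$s$ or more with probability at most $e^{-Ns^2/2}$. If $\psi$ and $\psi'$ are
functions of modulus one, we may apply it to
$\pm\operatorname{Re}(\psi\overline{\psi'})$ and
$\pm\operatorname{Im}(\psi\overline{\psi'})$ with $s=\varepsilon/\sqrt2$, and
obtain
\begin{equation}
\label{eq:hoeffding}
  \Prob\bigl(|\langle\psi,\psi'\rangle_S-\langle\psi,\psi'\rangle|
  >\varepsilon\bigr)\le4e^{-N\varepsilon^2/4}.
\end{equation}

\begin{theorem}[Training-loss lower bound]
\label{thm:loss}
Let $f$ be any task. With probability at least $1-2d(d+1)/N$, all networks of
all widths satisfy
\[
  L\ge\delta^2-\frac{C}{\sqrt N},
  \qquad C=17d\bigl(d+\rho\sqrt{\log p}\,\bigr).
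\]
\end{theorem}

\begin{proof}
Take $\varepsilon=2\sqrt{(\log N)/N}$, so that the right side of
\eqref{eq:hoeffding} is $4/N$. The functions $\phi_0,\dots,\phi_k,T$ have
modulus one, hence norm one on both $G$ and $S$, and they form $d(d+1)/2$
pairs. With the stated probability, therefore, no inner product among them
changes by more than $\varepsilon$ in passing from $G$ to $S$. Fix such an $S$.

Let $g=\sum_lc_l\phi_l$ be any output and put $r=\|g\|$. By Cauchy--Schwarz,
$\sum_l|c_l|\le\sqrt d\,r$ and $|\langle g,T\rangle|\le\rho r$. Expanding the
inner products over $S$ term by term gives
\[
  \|g\|_S^2\ge(1-d\varepsilon)\,r^2,\qquad
  |\langle g,T\rangle_S|\le(\rho+\sqrt d\,\varepsilon)\,r .
\]
If $d\varepsilon<1$, completing the square in $r$ yields
\begin{equation}
\label{eq:square}
  L=1-2\operatorname{Re}\langle g,T\rangle_S+\|g\|_S^2
  \;\ge\;1-\frac{(\rho+\sqrt d\,\varepsilon)^2}{1-d\varepsilon}.
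\end{equation}

It remains to simplify. Put $\eta=d\varepsilon$. If $\eta\le1/2$, the fraction
in \eqref{eq:square} is at most
\[
  \frac{(\rho+\eta)^2}{1-\eta}
  =\rho^2+\frac{\rho^2\eta+2\rho\eta+\eta^2}{1-\eta}
  \le\rho^2+6\rho\eta+2\eta^2 .
\]
Hence $L\ge\delta^2-6\rho\eta-4\eta^2$. This also holds if $\eta>1/2$, when its
right side is negative. Finally, $\log N\le2\log p$ gives
$6\rho\eta\le17d\rho\sqrt{(\log p)/N}$, and $\log N\le\sqrt N$ gives
$4\eta^2\le16d^2/\sqrt N$.
\end{proof}

For every task, this is the bound $\delta^2-O(N^{-1/2})$, with probability
$1-O(1/N)$, of \citep[Theorem~3]{kam2026}. That statement does not specify how
its constants depend on $p$. The dependence matters, since $N$ can grow
indefinitely only if $p$ does. For the two families of
Section~\ref{sec:tasks}, another use of \eqref{eq:shift} removes it.

\begin{corollary}[Uniformity in the modulus]
\label{cor:uniform}
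A non-representable linear task has $\rho=0$, and the four tasks of
Theorem~\ref{thm:nonlinear} have $\rho^2\le1/p$. For all of them,
$\delta^2\ge1-1/p$ and Theorem~\ref{thm:loss} holds with $C=17d(d+1)$.
\end{corollary}

\begin{proof}
A character outside $\Fk$ is orthogonal to it, which settles the linear case.
For the other tasks, consider the $p$ translates $T_t(a,b)=T(a+t,b+t)$. Each is
$T\omega^{tB}$ times a constant of modulus one, where $B$ is the nonzero linear
form $a+b$, $2a$, $2b$ or $2a+2b$ respectively. The characters $\omega^{tB}$
are distinct and $|T|=1$, so the translates are orthonormal. Let
$g=\Proj_{\Fk}T$. Translation preserves inner products and, by
\eqref{eq:shift}, changes $g$ only by a phase. Thus
$|\langle g,T_t\rangle|=|\langle g,T\rangle|=\rho^2$ for every $t$, and
Bessel's inequality gives $p\rho^4\le\|g\|^2=\rho^2$. In particular
$\rho^2\log p\le1$.
\end{proof}

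At small sizes it is better to use \eqref{eq:square} directly. The experiments
of \citep{kam2026} have $p=97$, $k\le6$ and a training fraction of $40\%$, so
$N=3763$ and $\varepsilon<0.0936$. Each of their non-representable tasks has
$\rho<0.102$. For any one such task and degree, \eqref{eq:square} shows that
with probability above $0.97$ every network has training loss above $0.64$.

\subsection{Why the constant must depend on the task}
\label{sec:example}

One might hope for a constant that depends on $k$ alone and serves all tasks.
The next example shows that this stronger reading of the loss bound is false.
Nothing above depends on it.

\begin{proposition}
\label{prop:example}
Fix $k\ge1$ and $C>0$. There is $c>0$ such that, for every sufficiently large
$N$, some prime $p$ and some non-representable task have the following
property: with probability at least $c$, a network of width one attains
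$L<\delta^2-C/\sqrt N$.
\end{proposition}

\begin{proof}
Take $T(a,b)=\omega^{ka}w(b)$, where $w(b)=\omega^{(p-1)/2}$ for $0\le b<p/4$
and $w(b)=1$ for the other residues. Let $q$ and $q_S$ be the fractions of $G$
and of $S$ on which $w\ne1$, and put $\kappa=|1-\omega^{(p-1)/2}|^2$. Summing
over $a$ shows that $T$ is orthogonal to $\phi_l$ for $l\ne k$, while
$\langle T,\phi_k\rangle$ is the mean of $w$. So $\delta^2$ is the variance of
$w$, namely $\kappa q(1-q)>0$. The network $vx_1^k$, with $v$ the mean of $w$
over $S$, has loss $\kappa q_S(1-q_S)$.

Fix $N$ and let $p\to\infty$. Then $\kappa\to4$, $\delta^2\to3/4$, and $q_S$
converges in distribution to $X$, where $NX$ is binomial with parameters $N$
and $1/4$. Since $4x(1-x)\le\frac34+2(x-\frac14)$, the lower limit of the
probability in question is at least
\[
  \Prob\Bigl(4X(1-X)<\frac34-\frac C{\sqrt N}\Bigr)
  \ge\Prob\Bigl(X<\frac14-\frac C{2\sqrt N}\Bigr).
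\]
By the central limit theorem, the right side has a positive limit as
$N\to\infty$. Let $c$ be half of that limit.
\end{proof}

\section{Related Work}
\label{sec:related}

Earlier work enters in three ways: it provides the statements, the averaging
identity, and the method for handling a random sample.

\paragraph{Representability and modular arithmetic.}
The model, the Fourier-support criterion and the original forms of
Theorems~\ref{thm:linear}--\ref{thm:loss} are due to Kam et al.\
\citep{kam2026}. Their work follows the explicit solutions for one-hot networks
found by Gromov \citep{gromov2023} and by Doshi et al.\ \citep{doshi2024}. Kam,
Bessafi and Cadet \citep{kam2026b} extend the criterion to a symmetric band of
frequencies, and again exclude $ab$ by computing its transform. We know of no
earlier proof of the characterisation other than the one in \citep{kam2026},
and Table~\ref{tab:compare} compares it with ours. Both use the observation
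that monomials become characters under the encoding.

\begin{table}[ht]
\centering
\caption{The ingredients of the two proofs.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Step & Kam et al.\ \citep{kam2026} & This paper\\
\midrule
Reaching $\Fk$ & Vandermonde determinant and inverse
  & the average \eqref{eq:average}\\
Nonlinear tasks & four Fourier transforms, Gauss sums & three inputs\\
Concentration & Hoeffding--Serfling for each output
  & Hoeffding for $d(d+1)/2$ averages\\
Uniformity in the weights & Schwartz--Zippel-type argument (sketched)
  & the square \eqref{eq:square}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Polynomial networks and sums of powers.}
That a shallow network with monomial activation is a homogeneous polynomial,
written as a sum of powers of linear forms, is standard; see Kileel, Trager and
Bruna \citep{kileel2019}. Carlini, Catalisano and Geramita \citep{ccg2012}
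decompose monomials using linear forms whose coefficients are roots of unity,
and Buczy\'nska, Buczy\'nski and Teitler \citep[Section~2]{bbt2013} give the
weights explicitly. Identity \eqref{eq:average} is a two-variable form of the
same device, with one set of roots shared by all monomials. It amounts to
choosing the nodes of the Vandermonde system in \citep{kam2026} so that the
solution can be written down at once.

\paragraph{Sampling and differencing.}
Comparing an empirical Gram matrix with its expectation is the usual way to
analyse least squares on a random sample, as in Cohen, Davenport and Leviatan
\citep{cohen2013}. Empirical inner products of characters also appear in
\citep{kam2026b}, where they are used to study overfitting on representable
targets. The proof of Corollary~\ref{cor:uniform} is a form of Weyl's
differencing argument, in which a shift turns a quadratic phase into a linear
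one.

\section{Discussion}
\label{sec:discussion}

The failure of the four nonlinear tasks is a local matter. It is visible on
three inputs, and its only cause is the symmetry \eqref{eq:shift}. The proof of
Theorem~\ref{thm:nonlinear} therefore applies unchanged to bias-free networks
of any depth with one monomial activation per layer, since these too compute
homogeneous polynomials. Depth, which \citep{kam2026} proposes as a next step,
cannot by itself make these tasks representable.

The shorter route does give up some information. Gauss sums determine the
overlap of each nonlinear target exactly, for instance $\rho^2=(k+1)/p^2$ for
$ab$, whereas we obtain only the bound $\rho^2\le1/p$ that the loss estimate
needs. We have also kept the encoding fixed. A learned embedding need not
respect \eqref{eq:shift}, and that model is the subject of the separate rank
bound in \citep{kam2026}.

\end{document}
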